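\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tri}[3]{\langle #1,#2\,|\,#3\rangle}
\newcommand{\uu}[3]{u_{\tri{#1}{#2}{#3}}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{Almost all conditional independence structures\\ are not induced by an imset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Studen\'y \cite{stu2005} proved that the conditional independence structure of a distribution with finite multiinformation is induced by a structural imset. We show that without this assumption the conclusion fails for almost all structures: $n$ random variables have $2^{\Theta(n2^n)}$ conditional independence structures, and structural imsets induce only $2^{O(2^n)}$. The lower bound is attained by uniform distributions on subgroups of tori. Every structure is described by $n$ imsets, and this number is optimal up to a constant factor. We also study which relations among elementary imsets are valid for all distributions. Exactly two of Studen\'y's five rules on four variables remain sound, and no algorithm decides whether a given relation is an identity for conditional mutual information.
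\end{abstract}

\section{Introduction}

Studen\'y \cite{stu2005} introduced imsets because graphs are too few to describe the conditional independence structures of probability distributions. In this paper we count the structures of arbitrary distributions, and we find that the models induced by imsets are also far too few.

Let $N$ be a set of $n$ real random variables with joint distribution $P$. No density is assumed. We write $AB$ for $A\cup B$ and $a$ for $\{a\}$. For disjoint $A,B,C\subseteq N$, the {\em semi-elementary imset} is the vector
\[
\uu{A}{B}{C}=\delta_{ABC}+\delta_C-\delta_{AC}-\delta_{BC},
\]
where $\delta_S$, $S\subseteq N$, are the unit vectors of $\RR^{2^n}$. It is {\em elementary} if $A$ and $B$ are singletons. The elementary imsets form a set $\cE(N)$ and generate the {\em imset cone}. The {\em conditional independence structure} of $P$ is
\[
\cM_P=\{\uu{a}{b}{C}\in\cE(N) : a\indep b\mid C \text{ under } P\}.
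\]
By the semi-graphoid axioms, it determines all statements $A\indep B\mid C$. A subset of $\cE(N)$ is {\em structural} if it consists of the elementary imsets on a face of the imset cone. These are exactly the models induced by structural imsets \cite[Section 3]{kstt-cones}. The basic theorem of the theory says that $\cM_P$ is structural when $P$ has finite multiinformation \cite[Theorem 5.2]{stu2005}.

Part of the theory needs no such assumption. The {\em two-by-two basic relation}
\begin{equation}\label{eq:2by2}
\uu{a}{b}{C}+\uu{a}{c}{bC}=\uu{a}{c}{C}+\uu{a}{b}{cC}
\end{equation}
expresses the chain rule for mutual information, which holds for every distribution. Kashimura, Sei, Takemura and Tanaka \cite{kstt} proved that any two representations of a semi-elementary imset as a sum of elementary imsets are connected by these relations. Such a connection involves no subtraction, so it remains valid when some of the terms are infinite.

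Other relations follow from \eqref{eq:2by2} only after terms are cancelled. One of them is
\begin{multline}\label{eq:circle}
\uu{a}{b}{\emptyset}+\uu{c}{d}{\emptyset}+\uu{a}{c}{bd}+\uu{b}{d}{ac}\\
=\uu{a}{c}{\emptyset}+\uu{b}{d}{\emptyset}+\uu{a}{b}{cd}+\uu{c}{d}{ab}.
\end{multline}
Here the cancellation can give a false conclusion. Let $a,b$ be independent and uniform on the circle $\RR/\ZZ$, and let $c=a+b$ and $d=a-b$. The four statements on the left hold. Given $c$ and $d$, however, the pair $(a,b)$ is uniform on two points that differ by $(\frac12,\frac12)$. Hence $a\indep b\mid cd$ fails, and $\cM_P$ is not structural.

Our main result shows that non-structural models are the overwhelming majority. We call a distribution {\em toral} if each variable takes values in a finite-dimensional torus and the joint distribution is uniform on a closed subgroup.

\begin{theorem}\label{thm:main}
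Let $p_n$ be the number of conditional independence structures of $n\ge2$ random variables, and let $s_n$ be the number of structural subsets of $\cE(N)$. Then
\[
\frac{n-1}{24}\,2^n\le\log_2p_n\le 2n\,2^n,
\qquad
\log_2 s_n\le 6\cdot2^n .
\]
The lower bound already holds for toral distributions.
\end{theorem}

Thus the proportion of structural models among all conditional independence structures is $2^{-\Omega(n2^n)}$. The upper bound on $p_n$ comes from a description that works for every distribution, in which each variable has its own imset.

Earlier counts concern discrete or abstract structures. Studen\'y \cite[Section 3.6]{stu2005} gave a doubly exponential lower bound for discrete distributions. Their structures are structural, so no discrete construction can approach Theorem \ref{thm:main}. Boege and Kahle \cite{boege-kahle} counted gaussoids, which are defined by axioms and need not come from a Gaussian distribution.

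We also ask which relations survive for all distributions. We determine the sound moves in the Markov basis for four variables (Theorem \ref{thm:four}), and we show that the general question is undecidable (Theorem \ref{thm:undec}). Li \cite{li} and K\"uhne and Yashfe \cite{ky} proved that conditional independence implication is undecidable for discrete variables. Our question is trivial in their setting, where every relation is valid.

Section \ref{sec:prelim} fixes notation and recalls facts on mutual information. Section \ref{sec:main} contains the general results and reduces Theorem \ref{thm:main} to one construction. Section \ref{sec:four} treats four variables. The longer proofs are collected in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

Every standard Borel space embeds measurably in $\RR$. We may therefore use variables with values in tori or sequence spaces. When it is clearer, we write $X_i$ for the variable $i\in N$ and $X_S=(X_i)_{i\in S}$.

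The conditional mutual information $I(A;B|C)\in[0,\infty]$ is the Kullback--Leibler divergence of the distribution of $X_{ABC}$ from the distribution that has the same marginals on $AC$ and $BC$ and satisfies $A\indep B\mid C$. We use the following standard facts \cite{wyner,gray,stu2005}.

\begin{itemize}
\item[(I1)] $I(A;B|C)=I(B;A|C)$, and this value is zero if and only if $A\indep B\mid C$.
\item[(I2)] The chain rule $I(A;BD|C)=I(A;B|C)+I(A;D|BC)$ holds in $[0,\infty]$. Consequently $I(A';B'|C')\le I(A;B|C)$ if $A'\subseteq A$, $B'\subseteq B$ and $C\subseteq C'\subseteq ABC$.
\item[(I3)] If $X_a$ is replaced by successively finer finite quantizations that generate its $\sigma$-algebra, then the resulting values increase to $I(a;b|C)$.
\item[(I4)] The multiinformation of $N=\{1,\dots,n\}$ equals $\sum_i I(i;\{1,\dots,i-1\})$. If it is finite, there is a vector $m_P$ such that $I(A;B|C)=\langle m_P,\uu{A}{B}{C}\rangle$ for all triplets.
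\end{itemize}

For $u=\uu{a}{b}{C}$ put $I_P(u)=I(a;b|C)$. For $\theta\in\NN^{\cE(N)}$ put $I_P(\theta)=\sum_u\theta_uI_P(u)$, with $0\cdot\infty=0$. A {\em relation} is a pair $(\theta,\theta')$ such that $\sum_u\theta_uu=\sum_u\theta'_uu$. We call it
\begin{itemize}
\item {\em universal} if $I_P(\theta)=I_P(\theta')$ for every $P$;
\item {\em sound} if $I_P(\theta)=0\Leftrightarrow I_P(\theta')=0$ for every $P$.
\end{itemize}
A universal relation is an information identity, and a sound relation is a valid inference rule for conditional independence. Universal relations are sound. If one side of a relation is supported on a face, then so is the other. Hence a counter-example to soundness has a non-structural $\cM_P$.

For $a\in N$, let $\cE_a$ be the set of all elementary imsets of the form $\uu{a}{b}{C}$. In the notation of \cite{kstt} this is $\cE_{\tri{a}{N\setminus a}{\emptyset}}$. The vector $S\mapsto\binom{|S\setminus a|}{2}$ has inner product $0$ with the members of $\cE_a$ and $1$ with the other elementary imsets. Therefore $\cE_a$ is structural.

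Finally we recall the product construction. If $(X_i)_{i\in N}$ and $(Y_i)_{i\in N}$ are independent of each other, then the structure of the pairs $(X_i,Y_i)$ is the intersection of the two structures. A product of toral distributions is toral.

\section{Main results}\label{sec:main}

We begin with three cases in which the calculus of imsets remains valid.

\begin{proposition}\label{prop:valid}
Let $(\theta,\theta')$ be a relation.
\begin{itemize}
\item[(i)] If $\theta$ and $\theta'$ are connected by two-by-two basic relations, then it is universal.
\item[(ii)] If $\theta$ and $\theta'$ are supported on one set $\cE_a$, then it is universal.
\item[(iii)] If $P$ is absolutely continuous with respect to the product of its marginals, then $I_P(\theta)=I_P(\theta')$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Both sides of \eqref{eq:2by2} have the value $I(a;bc|C)$.

(ii) Suppose first that $X_a$ takes finitely many values. Put $m(S)=-H(X_a|X_{S\setminus a})$ if $a\in S$, and $m(S)=0$ otherwise. Then $I_P(u)=\langle m,u\rangle$ for $u\in\cE_a$, so the two sides agree. The general case follows from (I3).

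(iii) Let $f_S$ be the marginal densities. Then $I_P(u)$ is the expectation of $\sum_Su(S)\log f_S(X_S)$. This is a log-likelihood ratio, so its negative part is integrable. The relation holds almost surely among these variables, and we may take expectations.
\end{proof}

By (i) and the connectivity theorem of \cite{kstt}, every representation $\theta$ of $\uu{A}{B}{C}$ satisfies $I_P(\theta)=I(A;B|C)$ for every $P$. This includes the $\sigma$-indecomposable representations of \cite{kstt}. By (iii), all counter-examples in this paper must lack a density with respect to the product of their marginals.

The next proposition gives a description of an arbitrary structure by imsets.

\begin{proposition}\label{prop:onesided}
For every $P$ and every $a\in N$, the set $\cM_P\cap\cE_a$ is structural.
\end{proposition}

\begin{proof}
Enumerate the rationals as $r_1,r_2,\dots$, and let $g_{j,S}=P(X_a\le r_j\mid X_S)$. Put $m(S)=\sum_j2^{-j}E[g_{j,S\setminus a}^2]$ if $a\in S$, and $m(S)=0$ otherwise. Conditional expectations are orthogonal projections, so
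\[
\langle m,\uu{a}{b}{C}\rangle=\sum_j2^{-j}E\bigl[(g_{j,bC}-g_{j,C})^2\bigr].
\]
This is non-negative, and it vanishes exactly when $a\indep b\mid C$. Thus $\cM_P\cap\cE_a$ is the set of generators on a face of the cone generated by $\cE_a$. That cone is itself a face of the imset cone.
\end{proof}

\begin{lemma}\label{lem:faces}
Let $q$ be a positive integer. A cone generated by finitely many vectors in $\ZZ^d$ of $\ell_1$-norm at most $q$ has at most $2^{(q+2)d}$ non-empty faces.
\end{lemma}

\begin{proof}
Among the generators on a face, choose a basis of its linear span. Their sum lies in the relative interior of the face, and so it determines the face. The sum is an integer vector of $\ell_1$-norm at most $qd$. There are at most $2^d\binom{qd+d}{d}\le2^{(q+2)d}$ such vectors.
\end{proof}

We turn to the lower bound. Let $N=\{1,\dots,n\}$. Define the {\em color} of $\uu{a}{b}{C}$ as
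\[
\Bigl(|T|\bmod3,\ \sum_{i\in T}i\bmod n\Bigr),\qquad T=abC.
\]
The second coordinate is the one used by Graham and Sloane \cite{graham-sloane} for constant weight codes. Within one color class there is no valid inference at all.

\begin{proposition}\label{prop:free}
Let $\cS$ be a color class and let $\cS'\subseteq\cS$. Then there is a toral distribution $P$ such that $\cM_P\cap\cS=\cS'$.
\end{proposition}

The proof is in Section \ref{sec:proofs}, and we only indicate the idea here. We impose two linear equations on the variables in $T$. Given all but two of these variables, the remaining two are determined up to the kernel of a $2\times2$ minor. Over a field, a non-zero minor has trivial kernel. On a torus it can have a non-trivial finite kernel, as in the example of the Introduction. We arrange that this happens for exactly one pair. A secret sharing scheme then makes the statements on larger sets true.

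\begin{proof}[Proof of Theorem \ref{thm:main}]
There are $n(n-1)2^{n-3}$ elementary imsets and $3n$ colors. Hence some class has at least $(n-1)2^n/24$ members, and Proposition \ref{prop:free} gives the lower bound. Lemma \ref{lem:faces} with $q=4$ and $d=2^n$ gives the bound on $s_n$.

Every $u$ in the span of $\cE_a$ satisfies $u(aS)=-u(S)$ for $S\subseteq N\setminus a$. We may therefore restrict to the coordinates $S\subseteq N\setminus a$, where $\uu{a}{b}{C}$ becomes $\delta_C-\delta_{bC}$. By Proposition \ref{prop:onesided} and Lemma \ref{lem:faces} with $q=2$ and $d=2^{n-1}$, there are at most $2^{2\cdot2^n}$ possibilities for $\cM_P\cap\cE_a$. The union of these $n$ sets is $\cM_P$, which gives the upper bound on $p_n$.
\end{proof}

\begin{corollary}
Every conditional independence structure is a union of $n$ structural sets. Any method that describes a structure by a list of $r\le n/150$ structural sets covers a proportion of all structures that tends to zero as $n\to\infty$.
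\end{corollary}

\begin{proof}
The first claim is Proposition \ref{prop:onesided}. For the second, the number of lists is $s_n^r\le2^{n2^n/25}$.
\end{proof}

One might try to repair the method by listing the relations that are valid for all distributions. This cannot be done effectively.

\begin{theorem}\label{thm:undec}
There is no algorithm which, given $N$ and a relation among the elementary imsets on $N$, decides whether the relation is universal. The same holds for soundness.
\end{theorem}

For variables with finitely many values, linear information identities are decided by comparing coefficients of entropies. Theorem \ref{thm:undec} says that for real random variables they are undecidable.

\section{Some results on four variables}\label{sec:four}

For $N=abcd$, the Markov basis of the configuration of elementary imsets has $49$ moves \cite{hemmecke}. Up to symmetry they are \eqref{eq:2by2}, \eqref{eq:circle} and the following four relations:
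\begin{align}
&\uu{a}{b}{c}+\uu{a}{c}{d}+\uu{a}{d}{b}
 =\uu{a}{c}{b}+\uu{a}{d}{c}+\uu{a}{b}{d},\label{eq:cubic}\\[4pt]
&\uu{a}{b}{c}+\uu{b}{c}{d}+\uu{c}{d}{a}+\uu{d}{a}{b}\notag\\
&\qquad=\uu{a}{b}{d}+\uu{b}{c}{a}+\uu{c}{d}{b}+\uu{d}{a}{c},\label{eq:cycle}\\[4pt]
&\uu{a}{b}{\emptyset}+\uu{c}{d}{a}+\uu{c}{d}{b}+\uu{a}{b}{cd}\notag\\
&\qquad=\uu{c}{d}{\emptyset}+\uu{a}{b}{c}+\uu{a}{b}{d}+\uu{c}{d}{ab},\label{eq:bad1}\\[4pt]
&\uu{b}{c}{\emptyset}+\uu{c}{d}{a}+\uu{a}{d}{b}+\uu{a}{b}{cd}\notag\\
&\qquad=\uu{c}{d}{\emptyset}+\uu{b}{c}{a}+\uu{a}{b}{d}+\uu{a}{d}{bc}.\label{eq:bad2}
\end{align}
The five relations \eqref{eq:circle}--\eqref{eq:bad2} give the rules which, together with the semi-graphoid axioms, characterize the structural models on four variables \cite{stu1994}. After relabeling, every relation of degree four in this list lies in the configuration $\mathcal U_{\tri{a_1a_2}{b_1b_2}{\emptyset}}$ of \cite[Table 1]{kstt}.

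\begin{theorem}\label{thm:four}
The relation \eqref{eq:cubic} is universal and \eqref{eq:cycle} is sound. The relations \eqref{eq:circle}, \eqref{eq:bad1} and \eqref{eq:bad2} are not sound.
\end{theorem}

Table \ref{tab:four} summarizes the result. We have not determined whether \eqref{eq:cycle} is also universal.

\begin{table}[htbp]
\caption{The Markov basis on four variables under arbitrary distributions}
\label{tab:four}
\begin{center}
\begin{tabular}{cccl}
relation & degree & number of moves & status\\ \hline
\eqref{eq:2by2} & 2 & 24 & universal\\
\eqref{eq:cubic} & 3 & 4 & universal\\
\eqref{eq:cycle} & 4 & 3 & sound\\
\eqref{eq:circle} & 4 & 3 & not sound\\
\eqref{eq:bad1} & 4 & 3 & not sound\\
\eqref{eq:bad2} & 4 & 12 & not sound
\end{tabular}
\end{center}
\end{table}

\section{Proofs}\label{sec:proofs}

\subsection*{Proof of Proposition \ref{prop:free}}

It suffices to construct, for each $u\in\cS$, a toral distribution with $\cM_P\cap\cS=\cS\setminus\{u\}$. The product over $u\in\cS\setminus\cS'$ then has the required property.

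Choose distinct odd primes $q_1,\dots,q_n$, and let $\zeta_i$ be a primitive $q_i$-th root of unity. Put
\[
\Lambda=\ZZ[\zeta_1,\dots,\zeta_n],\qquad G=(\Lambda\otimes_\ZZ\RR)/\Lambda .
\]
Then $G$ is a finite-dimensional torus and a $\Lambda$-module. Multiplication by a non-zero $\lambda\in\Lambda$ maps $G$ onto $G$. Its kernel is isomorphic to the finite group $\Lambda/\lambda\Lambda$, which is trivial exactly when $\lambda$ is a unit.

For a root of unity $\zeta\ne1$, the algebraic integer $1-\zeta$ is a unit if and only if the order of $\zeta$ is not a prime power \cite[Chapters 1 and 2]{washington}. Therefore $\zeta_i-\zeta_j$ and $\zeta_i^2-\zeta_j$ are units of $\Lambda$ for $i\ne j$. On the other hand, $\zeta_i^2-\zeta_i$ is non-zero and is not a unit.

Let $u=\uu{a}{b}{C}$, $T=abC$ and $k=|T|$. Put $\lambda_b=\zeta_a^2$, and $\lambda_i=\zeta_i$ for $i\in T\setminus b$. For distinct $i,j\in T$, the difference $\lambda_i-\lambda_j$ is non-zero. It is a unit if and only if $\{i,j\}\ne\{a,b\}$. Let $Z=(Z_i)_{i\in N}$ be uniform on
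\[
H=\Bigl\{z\in G^N:\ \sum_{i\in T}z_i=0,\ \sum_{i\in T}\lambda_iz_i=0\Bigr\}.
\]
It has the following two properties.
\begin{itemize}
\item[(Z1)] If $|T\setminus S|\ge2$, then the $Z_l$, $l\in S$, are mutually independent.
\item[(Z2)] For distinct $i,j\in T$, the statement $i\indep j\mid T\setminus ij$ holds for $Z$ if and only if $\{i,j\}\ne\{a,b\}$.
\end{itemize}
To see this, fix distinct $i,j\in T$. Since $\lambda_i-\lambda_j$ acts surjectively, the two equations can be solved for $z_i,z_j$ whatever the other coordinates are. Hence $H$ projects onto $G^{N\setminus ij}$, which gives (Z1). Given $Z_{T\setminus ij}$, the pair $(Z_i,Z_j)$ is uniform on a coset of
\[
\{(x,-x):(\lambda_i-\lambda_j)x=0\}.
\]
The two coordinates are independent on this coset exactly when it is a single point. This gives (Z2).

Next we share $Z$ among the variables by Shamir's scheme \cite{shamir}. The use of cyclotomic units for such schemes is due to Desmedt and Frankel \cite{desmedt-frankel}. Let $R_1,\dots,R_k$ be uniform on $G^N$, independent of each other and of $Z$. Put
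\[
V_i=Z+\zeta_iR_1+\dots+\zeta_i^kR_k,\qquad X_i=(Z_i,V_i).
\]
The distribution of $X$ is the image of a uniform distribution under a continuous homomorphism, so it is toral. All Vandermonde determinants in the $\zeta_i$ are units, and so are the $\zeta_i$. Hence any $k$ of the $V_i$ are mutually independent and jointly independent of $Z$. Any $k+1$ of them determine $Z,R_1,\dots,R_k$, and thus all of $X$.

Now let $\uu{i}{j}{D}\in\cS$ and $T'=ijD$. If $|T'|>k$, then $|T'|\ge k+3$ because the colors agree. So $|D|\ge k+1$, the variables in $D$ determine $X$, and $i\indep j\mid D$ holds.

If $|T'|\le k$, then the statement holds for $X$ if and only if it holds for $Z$. For $T'=T$, property (Z2) shows that only $u$ fails. For $T'\ne T$ we claim that $|T\setminus T'|\ge2$, so that (Z1) applies. This is clear if $|T'|\le k-3$. If $|T'|=k$, it holds because exchanging one element changes the sum of the elements modulo $n$.
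\qed

\subsection*{Proof of Theorem \ref{thm:four}}

Relation \eqref{eq:cubic} is covered by Proposition \ref{prop:valid}(ii), and \eqref{eq:circle} was treated in the Introduction.

Assume the four statements on the left of \eqref{eq:cycle}. Let $E_S$ denote conditional expectation given $X_S$, regarded as a projection in $L^2$. The statement $x\indep y\mid z$ is equivalent to $E_{xz}E_y=E_zE_y$, and it implies $E_xE_y=E_xE_zE_y$. Using the four statements in turn, we obtain
\begin{align*}
E_cE_b&=E_cE_dE_b=E_cE_aE_dE_b=E_cE_aE_bE_dE_b\\
&=(E_cE_aE_c)(E_cE_b)(E_bE_dE_b).
\end{align*}
Iterate this identity. By von Neumann's alternating projection theorem, the powers of the two outer factors converge strongly. The limit of $(E_cE_aE_c)^k$ is the projection onto the intersection of the ranges of $E_a$ and $E_c$. Hence the range of $E_cE_b$ lies in that of $E_a$, and
\[
E_{ac}E_b=E_cE_b=E_aE_cE_b=E_aE_b .
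\]
This is $b\indep c\mid a$. Cyclic shifts of $a,b,c,d$ give the other statements on the right. The permutation $a\leftrightarrow b$, $c\leftrightarrow d$ exchanges the two sides, so \eqref{eq:cycle} is sound.

For \eqref{eq:bad1} and \eqref{eq:bad2}, consider the first three statements on their left-hand sides:
\[
\cL_1=\{a\indep b,\ c\indep d\mid a,\ c\indep d\mid b\},\qquad
\cL_2=\{b\indep c,\ c\indep d\mid a,\ a\indep d\mid b\}.
\]
We will preserve these statements while making $a$ a function of $(c,d)$. A {\em finite system} is a quadruple $(a,b,c,d)$ of variables with finitely many values and rational joint probabilities. We {\em extend} it by appending new components to the variables. A {\em sign} is a variable with values $\pm1$.

\begin{lemma}\label{lem:extend}
Let $\cL$ be $\cL_1$ or $\cL_2$. Suppose that a finite system satisfies $\cL$, and let $m$ be a sign that is a function of $a$. Then there is $\eta>0$ with the following property. For every $r$, the system extends to a finite system satisfying $\cL$ in which $c$ and $d$ contain signs $c_1,\dots,c_r$ and $d_1,\dots,d_r$ of mean zero. Given the original system, the products $c_jd_j$ are independent with mean $\eta m$.
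\end{lemma}

\begin{proof}
Put $\epsilon=1/4$. All densities below are relative to uniform distributions.

For $\cL_2$, let four signs $a',b',c',d'$ have the positive density
\[
1+\epsilon(a'b'+b'd'+a'c')+\epsilon^2a'd'+\epsilon^3c'd'.
\]
The marginal densities of $(b',c')$, $(a',c',d')$ and $(a',b',d')$ are
\[
1,\qquad(1+\epsilon a'c')(1+\epsilon^2a'd'),\qquad(1+\epsilon a'b')(1+\epsilon b'd').
\]
So these signs satisfy $\cL_2$. Take $r$ independent copies, independent of the system, and for each copy append $a',b',mc',d'$ to $a,b,c,d$. The statement $b\indep c$ is preserved because $(b',mc')$ is uniform given the original system. The statement $c\indep d\mid a$ is preserved because $m$ is fixed given $a$. The statement $a\indep d\mid b$ is preserved by the product construction. We obtain $\eta=\epsilon^3$.

For $\cL_1$, we first make $m$ a function of $(b,c,d)$. Let $p=P(m=1\mid b,c,d)$, and choose a positive integer $M$ such that $Mp$ is always an integer. Given the system, draw $\xi$ uniformly from $\{0,\dots,Mp-1\}$ if $m=1$, and from $\{Mp,\dots,M-1\}$ otherwise. Then $\xi$ is uniform on $\ZZ/M\ZZ$ and independent of $(b,c,d)$. Let $\nu$ be uniform on $\ZZ/M\ZZ$ and independent of everything so far. Append $\nu$ to $c$ and $\xi-\nu$ to $b$.

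Within each of the sets $ab$, $acd$ and $bcd$, the new components are mutually independent and jointly independent of the old ones. Hence $\cL_1$ still holds. We keep the names $a,b,c,d$ for the extended variables. Now $m=F(b,c,d)$, where $F$ is a sign-valued function that we define on the whole product of the three ranges.

Let $L$ be the number of values of $c$. Let $a',c',d',\sigma$ be signs, let $\gamma$ range over the values of $c$, and put $b'=(\gamma,\sigma)$. Define
\begin{align*}
\rho_a&=(1+\epsilon a'c'/L)(1+\epsilon ma'd'),\\
\rho_b&=(1+\epsilon\sigma1_{\{c=\gamma\}}c')(1+\epsilon\sigma F(b,\gamma,d)d'),\\
\rho_0&=1+\epsilon^2mc'd'/L .
\end{align*}
The average of $\rho_a$ over $a'$ and the average of $\rho_b$ over $b'$ both equal $\rho_0$. Moreover
\[
\rho_a+\rho_b-\rho_0\ge2(1-\epsilon)^2-1-\epsilon^2>0 .
\]
Given the system, draw $r$ independent quadruples $(a',b',c',d')$ with density $\rho_a+\rho_b-\rho_0$, and append them. The conditional marginal densities of $(a',b')$, $(a',c',d')$ and $(b',c',d')$ are $1$, $\rho_a$ and $\rho_b$.

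The first of these shows that $a\indep b$ is preserved. For fixed $(a,a')$, the density $\rho_a$ is a function of $c'$ times a function of $d'$. For fixed $(b,b')$, the density $\rho_b$ is a function of $(c,c')$ times a function of $(d,d')$. Hence the other two statements are preserved as well. We obtain $\eta=\epsilon^2/L$.
\end{proof}

Start from constant variables and apply Lemma \ref{lem:extend} with $m=1$ and $r=1$. After this, $c$ and $d$ are dependent, and they remain so in every extension.

Then proceed in stages $k=1,2,\dots$. Let $a^{(k)}$ be the variable $a$ at the start of stage $k$. During this stage, apply the lemma in turn to each of the finitely many sign-valued functions of $a^{(k)}$. By the law of large numbers, we can take $r$ so large that $a^{(k)}$ is recovered from the extended $(c,d)$ with error probability at most $2^{-k}$.

Kolmogorov's extension theorem gives four limiting variables, each consisting of all components ever appended to it. Conditional independence passes to increasing limits of the three $\sigma$-algebras, by martingale convergence. Hence the limit satisfies $\cL$. Each $a^{(j)}$ is a function of $a^{(k)}$ for $k\ge j$, so it is recovered from the limiting $(c,d)$ with arbitrarily small error. Thus $a$ is almost surely a function of $(c,d)$, and $a\indep b\mid cd$ holds.

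All statements on the left of \eqref{eq:bad1}, respectively \eqref{eq:bad2}, now hold. The statement $c\indep d$ on the right fails.
\qed

\subsection*{Proof of Theorem \ref{thm:undec}}

We encode a word problem by variables arranged as in the partial Dowling geometries of K\"uhne and Yashfe \cite{ky}. Yashfe \cite{yashfe} combined such geometries of rank four with the copy lemma of Zhang and Yeung \cite{zhang-yeung}. His argument uses differences of finite entropies and the Ahlswede--K\"orner lemma. Since our values may be infinite, we give an argument that uses only copies and the chain rule.

Fix a finitely presented torsion-free group $\Gamma$ with unsolvable word problem \cite{collins-miller}, together with a finite monoid presentation of it. From a non-empty word $w$ we compute a relation that is universal if $w=1$ in $\Gamma$, and not sound otherwise.

\paragraph{The relation.}
Let $\cA$ be the set of all words of length at most $\ell$, where $\ell\ge1$ is so large that $\cA$ contains $w$ and both sides of every defining equation. Let $e\in\cA$ be the empty word. We regard $\cA$ as a new alphabet with two kinds of {\em rules}. There is a rule $s=s's''$ whenever the word $s$ is the concatenation of $s'$ and $s''$. There is also a rule $s=s'e$ for each defining equation $s=s'$. All rules are true in $\Gamma$. If $w=1$, then the one-letter string $e$ can be transformed into the one-letter string $w$ by applying rules in either direction.

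The set $N$ consists of $x_1,\dots,x_4$, a variable $z$, and a variable $s_{ij}$ for each $s\in\cA$ and each ordered pair of distinct $i,j\in\{1,2,3,4\}$. We write $D\to y$ for the triplet $\tri{y}{N\setminus yD}{D}$. Let $\Sigma$ consist of the following triplets, where $i,j,k$ are distinct:
\begin{itemize}
\item[(H1)] $\tri{x_i}{x_1\cdots x_{i-1}}{\emptyset}$ for $i=2,3,4$;
\item[(H2)] $x_ix_j\to s_{ij}$ for $s\in\cA$;
\item[(H3)] $\tri{s_{ik}}{x_ix_k}{s'_{ij}s''_{jk}}$ and $\tri{s'_{ij}s''_{jk}}{x_ix_k}{s_{ik}}$ for each rule $s=s's''$;
\item[(H4)] $\tri{x_i}{e_{ij}e_{ji}}{\emptyset}$ and $x_je_{ij}\to x_i$;
\item[(H5)] $w_{12}e_{21}\to x_1$;
\item[(H6)] $x_1x_2x_3\to z$, $\tri{z}{x_2x_3}{\emptyset}$, $zx_1\to x_2$ and $zx_1\to x_3$.
\end{itemize}
Let $I(\Sigma)$ be the sum of the values of $I$ on these triplets, and put $J(y)=I(y;N\setminus y)$. For disjoint $D,D'$ not containing $y$, the chain rule gives
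\[
J(y)\le I(DD'\to y)+I(y;D)+\sum_{y'\in D'}J(y').
\]
Applying this to (H4), (H2) and (H6), we obtain
\begin{equation}\label{eq:J}
J(x_i)\le J(x_j)+I(\Sigma),\qquad
J(y)\le3J(x_1)+4I(\Sigma)\quad(y\in N).
\end{equation}
Also $I(a;b|C)\le J(a)$ for every elementary triplet.

These inequalities use only non-negativity and the chain rule. They therefore hold for $I(A;B|C)=\langle m,\uu{A}{B}{C}\rangle$ as well, where $m$ is any vector that is non-negative on the imset cone. Suppose that such an $m$ has $I(\Sigma)=0$. Then all $J(x_i)$ are equal, and (H1) and (H6) give
\begin{align*}
2J(x_1)&=I(x_2;zx_1)+I(x_3;zx_1)\le I(x_2;zx_1)+I(x_3;zx_1|x_2)\\
&=I(x_2x_3;zx_1)=I(x_2x_3;x_1|z)\le J(x_1).
\end{align*}
These values are finite, so $J(x_1)=0$. By \eqref{eq:J}, $m$ vanishes on the whole cone.

It follows that $u_\Sigma=\sum_{\tau\in\Sigma}u_\tau$ is in the relative interior of the imset cone. Hence $Ku_\Sigma=\sum_u\theta'_uu$ for a positive integer $K$ and integers $\theta'_u$ that are {\em all positive}. Such numbers can be found by exhaustive search. Split each $u_\tau$ into elementary imsets as in the chain rule, and let $\theta$ be $K$ times the sum of these representations. Then $(\theta,\theta')$ is a relation, and $I_P(\theta)=K\,I(\Sigma)$ for every distribution $P$.

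\paragraph{The case $w\ne1$.}
Let $\Gamma$ act on functions $f:\Gamma\to\FF_2$ by $(fg)(h)=f(gh)$. Since $w$ has infinite order, the map $f\mapsto f-fw$ is surjective, as one sees by solving along each coset of $\langle w\rangle$. By repeatedly adjoining translates and preimages, we find a countably infinite invariant subspace $W$ on which this map is still surjective.

The compact group $G=\mathrm{Hom}(W,\FF_2)$ carries the action $(gx)(f)=x(fg)$, and $x\mapsto x-wx$ is injective on $G$. Since $G\cong\FF_2^{\NN}$, there is an isomorphism of compact groups $\phi:G^2\to G$. Let $x_1,\dots,x_4$ be independent and uniform on $G$, and put
\[
s_{ij}=x_i-sx_j,\qquad z=x_1+\phi(x_2,x_3).
\]
In every triplet $D\to y$ of $\Sigma$, the variable $y$ is a function of $D$. For (H5) this follows from $w_{12}+we_{21}=x_1-wx_1$. The triplets (H3) hold because $s_{ik}=s'_{ij}+s's''_{jk}$ and $s''_{jk}$ is independent of $(x_i,x_k)$. The remaining independences are immediate.

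Thus $I_P(\theta)=0$. The variables are not mutually independent, so $I_P(\theta')>0$. The relation is not sound.

\paragraph{The case $w=1$.}
We use the following lemma.

\begin{lemma}\label{lem:loop}
If $w=1$ and $I(\Sigma)<\infty$ under $P$, then $I(x_1;w_{12}e_{21})<\infty$.
\end{lemma}

Suppose that $I_P(\theta)<\infty$. The lemma and (H5) give $J(x_1)<\infty$, so by \eqref{eq:J} every $I_P(u)$ is finite. The same conclusion holds if $I_P(\theta')<\infty$, because $\theta'$ is positive. In either case (I4) gives $I_P(\theta)=I_P(\theta')$. In the remaining case both sides are infinite. Hence the relation is universal, and only the lemma remains to be proved.

\begin{proof}[Proof of Lemma \ref{lem:loop}]
Discard $z$. A {\em network} consists of finitely many vertices, each of a type in $\{1,2,3,4\}$, with all four types present. It has a variable $x_v$ for each vertex. It also has an {\em edge} variable $s_{vy}$ for each $s\in\cA$ and each ordered pair of vertices of different types. We require three properties.
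\begin{itemize}
\item[(N1)] Any four vertices of distinct types, with their edges, have the original distribution.
\item[(N2)] Each $x_v$ has finite mutual information with the set of all other vertex variables.
\item[(N3)] Given $x_vx_y$, each $s_{vy}$ has finite mutual information with the set of all remaining variables.
\end{itemize}
The original variables form a network by (H1), (H2) and (I2).

For a vertex $v$, let $Y$ consist of $x_v$ and the edges at $v$, and let $O$ be the set of all other variables. Then
\begin{equation}\label{eq:star}
I(x_v;O)<\infty .
\end{equation}
Indeed, expand by the chain rule with the vertex variables first. Their contribution is finite by (N2), and that of each edge is finite by (N3).

Now adjoin a copy $Y'$ of $Y$, conditionally independent of $Y$ given $O$. It defines a new vertex $v'$ of the same type as $v$. We check that the result is a network. Property (N1) is clear. We have $I(x_{v'};OY)=I(x_v;O)<\infty$. This bounds the quantity in (N2) for $v'$, and it bounds the increase of that quantity for each old vertex. For an edge in $Y$ the quantity in (N3) does not change, and edges in $Y'$ are covered by symmetry. For an edge $f\in O$ it increases by
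\[
I(f;Y'\,|\,YO\setminus f)\le I(fY;Y'\,|\,O\setminus f)=I(f;Y\,|\,O\setminus f)<\infty .
\]
Therefore there are networks with arbitrarily many vertices of each type.

Fix vertices $o$ and $o'$ of types $1$ and $2$. A {\em path} is a directed path of edge variables from $o$ to $o'$ with distinct vertices. Its edges spell a string over $\cA$. Call the path {\em good} if $I(x_o;Q)<\infty$, where $Q$ consists of its edges and $e_{o'o}$. By (H4), the one-edge path $e_{oo'}$ is good. We must show that $w_{oo'}$ is good.

For a rule $s=s's''$, a {\em subdivision} replaces an edge $F=\{s_{vy}\}$ of a path by $F'=\{s'_{vh},s''_{hy}\}$. Here $h$ is not on the path, and $v,h,y$ have distinct types. We claim that the new path is good if and only if the old one is.

Let $B=x_vx_y$, $Q_0=Q\setminus F$ and $R=(x_oQ_0)\setminus B$. By \eqref{eq:star} for $h$, and by (N3) for the three edges, $I(x_hFF';R|B)$ is finite. By (N1) and (H3), $I(F;B|F')$ and $I(F';B|F)$ are finite. Hence $I(F;BR|F')$ and $I(F';BR|F)$ are finite. These bound the second terms on the two sides of
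\[
I(x_o;Q_0F')+I(x_o;F|Q_0F')=I(x_o;Q_0F)+I(x_o;F'|Q_0F),
\]
and the claim follows.

Fix a transformation of the string $e$ into the string $w$, and take a network with sufficiently many vertices of each type. We follow the transformation on paths. Replacing $s$ by $s's''$ is a subdivision. Replacing $s'_{vh}s''_{hy}$ by a single edge is the inverse of a subdivision, provided that $v$ and $y$ have different types.

If their types agree, then one of them is not an end of the path. Suppose that this is $y$, the other case being symmetric. Let $t_{yy'}$ be the next edge. Choose $\tilde y$ off the path, with a type different from those of $h$, $y$ and $y'$. Subdivide $s''_{hy}$ into $s''_{h\tilde y}e_{\tilde yy}$, and then merge $e_{\tilde yy}t_{yy'}$ into $t_{\tilde yy'}$. The string is unchanged, and $v$ and $\tilde y$ have different types. So the required step can now be performed.

All steps preserve goodness, and the last path is $w_{oo'}$. By (N1), $I(x_1;w_{12}e_{21})<\infty$.
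\end{proof}

This proves Theorem \ref{thm:undec}.

\end{document}
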